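# Limits of Local Regularization: Sharp Noise Exponents for Distances and Graph Laplacian Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos, Sanz-Alonso and Yang proposed averaging a noisy sample from an $m$-dimensional manifold over balls of radius $r$ before building a graph on it. For centered noise of size $\sigma$ orthogonal to the manifold, their bounds give errors $\sigma^{3/2}$ for local distances and $\sigma^{3/4}$ for Laplacian eigenvalues. We study how far these bounds can be improved. The distance bound is sharp for every $r$. For eigenvalues, and graph weights that decay continuously to zero, the best worst-case error of the method is of order exactly $\sigma^{4/3}$, against exactly $\sigma$ without averaging. The radius that is best for distances gives no gain in order for the spectrum. With indicator weights, averaging gains nothing on curves, while for $m\ge2$ the best exponent lies between $4m/(3m+1)$ and $4/3$. The upper bounds rest on a stability theorem for continuous weights: if the sample points are moved arbitrarily by at most $\delta$, the eigenvalue error at bandwidth $\varepsilon$ is $O(\varepsilon^2+\delta^2/\varepsilon^2)$. Earlier bounds were linear in $\delta/\varepsilon$.

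## 1. Introduction

### 1.1. Aim and Background

Graph Laplacians recover the geometry of a manifold from the distances between nearby sample points. When the sample is noisy, a simple remedy is to replace each point by the mean of its neighbors. García Trillos, Sanz-Alonso and Yang [12] showed that this local regularization improves the guaranteed accuracy of local distances, and they deduced a better guarantee for the spectrum. Since they compare upper bounds, two questions remain. Can their estimates be improved? And is the regularized graph really more accurate than the raw one?

We address both questions by proving lower bounds together with new upper bounds. The conclusions are as follows.

(i) The distance estimate cannot be improved. The spectral estimate can, and with continuous weights the best exponent is $4/3$. The raw graph has exponent $1$, so the benefit of regularization is real.

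(ii) The benefit is not explained by the accuracy of distances. It comes from a cancellation in the Dirichlet energy, it requires a different averaging radius, and a jump in the graph weights can destroy it.

### 1.2. Framework

We observe $\mathcal Y_n=(y_1,\dots,y_n)$, where $y_i=x_i+z_i\in\mathbb R^d$ and the pairs $(x_i,z_i)$ are independent copies of $(X,Z)$. The hidden cloud $\mathcal X_n=(x_1,\dots,x_n)$ lies on a manifold $\mathcal M$ with geodesic distance $d_{\mathcal M}$, and $X$ has law $\mu=p\,\mathrm{vol}$. The regularized cloud $\bar{\mathcal Y}_n$ consists of the points
$$\bar y_i=\text{mean of }\{y_j:\ |y_j-y_i|<r\}.$$
For $r=0$ we set $\bar y_i=y_i$.

Given a cloud $\mathcal W_n=(w_1,\dots,w_n)$, a bandwidth $\varepsilon$ and a profile $k$, the unnormalized graph Laplacian is
$$(\Delta_{\mathcal W}v)_i=\frac{2}{n\varepsilon^{m+2}}\sum_j k\Big(\frac{|w_i-w_j|^2}{\varepsilon^2}\Big)(v_i-v_j).$$
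The graph of [12] corresponds to the indicator profile $k=\frac{m+2}{\alpha_m}\mathbf 1_{[0,1)}$, where $\alpha_m$ is the volume of the unit ball of $\mathbb R^m$. We compare the $\ell$-th smallest eigenvalue $\lambda_\ell(\mathcal W_n,\varepsilon)$ of this matrix with the $\ell$-th eigenvalue $\lambda_\ell(\mathcal M)$ of
$$\Delta_{\mathcal M}f=-\frac1p\operatorname{div}(p^2\nabla f).$$
Eigenvalues are counted with multiplicity, starting from $\lambda_1=0$.

Let $\mu_n$ be the empirical measure of $\mathcal X_n$. We write $d_\infty$ for the least value of $\operatorname{ess\,sup}_x d_{\mathcal M}(x,Sx)$ over maps $S$ that push $\mu$ to $\mu_n$. It tends to zero almost surely; see [10] for rates.

### 1.3. Main results

We use the data model of [12], on a connected manifold.

**Assumption 1.** $\mathcal M$ is a smooth, compact, connected submanifold of $\mathbb R^d$ without boundary, of dimension $m\ge1$. The density $p$ is positive and of class $C^2$.

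**Assumption 2.** Given $X=x$, the noise $Z$ has a density on $T_x\mathcal M^\perp$, has mean zero, and satisfies $|Z|<\sigma$. We call such a noise law *admissible*.

**Assumption 3.** The profile $k$ is nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. On $[0,1)$ it agrees with a function in $C^2([0,1])$, and $\int_{\mathbb R^m}k(|v|^2)v_1^2\,dv=1$. We call $k$ *soft* if $k(1^-)=0$ and *hard* otherwise.

For example, a multiple of $(1-t)_+$ is soft. Its Laplacian is a weighted average, over bandwidths up to $\varepsilon$, of the Laplacians of [12].

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mathcal M,p,k,\ell$. Throughout,
$$h=\max\{r,\varepsilon\},\qquad \eta=r^3+\frac{\sigma^2}{r},\qquad \gamma=\frac{2m}{m+1}.$$
We measure the worst-case errors that remain with unlimited data:
$$\mathcal R_{\rm dist}(\sigma,r)=\sup\ \liminf_{n\to\infty}\ \max_{d_{\mathcal M}(x_i,x_j)\le r}\big||\bar y_i-\bar y_j|-|x_i-x_j|\big|,$$
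$$\mathcal R_{\rm spec}(\sigma,r,\varepsilon)=\sup\ \liminf_{n\to\infty}\ \max_{\ell\le5}\big|\lambda_\ell(\bar{\mathcal Y}_n,\varepsilon)-\lambda_\ell(\mathcal M)\big|.$$
The suprema are over admissible noise laws. Each lower limit is almost surely constant by the Hewitt–Savage law.

In their range of parameters, the two main theorems of [12] give $\mathcal R_{\rm dist}\le C\eta$ and $\mathcal R_{\rm spec}\le C(\varepsilon+\eta/\varepsilon)$. (Their additional term $r\sigma$ is at most $\eta$.) The best values of these bounds are of order $\sigma^{3/2}$ and $\sigma^{3/4}$. Our first result limits any improvement.

**Theorem 1.** *Let $d\ge2m+1$, and let $\mathcal M$ be the flat torus of Section 4.1 with the uniform density. Let $k$ satisfy Assumption 3. For all $\sigma,\varepsilon\in(0,c]$ and $r\in[0,c]$ the following hold.*

*(i) If $r>0$, then $\mathcal R_{\rm dist}\ge c\big(r^3+\sigma^2/\max\{r,\sigma\}\big)$.*

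*(ii) If $r<\sigma$, then $\mathcal R_{\rm spec}\ge c\big(h^2+\min\{1,\sigma^2/\varepsilon^2\}\big)$.*

*(iii) If $r\ge\sigma$, then $\mathcal R_{\rm spec}\ge c\big(h^2+\sigma^4/h^4\big)$.*

*(iv) If $r\ge\sigma$, $m=1$ and $k$ is hard, then $\mathcal R_{\rm spec}\ge c\big(h^2+\sigma^2/h^2\big)$.*

The second result gives upper bounds on every manifold and for finite samples.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Fix $\ell$, and let $r,\varepsilon\le c$.*

*(i) If $\sigma\le c\varepsilon$, then with probability at least $1-Cne^{-cn\varepsilon^{m+4}}$,*
$$|\lambda_\ell(\mathcal Y_n,\varepsilon)-\lambda_\ell(\mathcal M)|\le C\big(\varepsilon^2+\sigma^2/\varepsilon^2\big).$$

*(ii) If $\sigma\le cr$ and $\eta\le c\varepsilon$, then with probability at least $1-Cne^{-cn\min\{r,\varepsilon\}^{m+4}}$,*
$$|\lambda_\ell(\bar{\mathcal Y}_n,\varepsilon)-\lambda_\ell(\mathcal M)|\le Ch^2+C\begin{cases}(\eta/\varepsilon)^2,&k\text{ soft},\\ \big((\eta+d_\infty)/\varepsilon\big)^{\gamma},&k\text{ hard}.\end{cases}$$

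Optimizing the two theorems gives the following table for the torus, as $\sigma\to0$. The upper bounds in it hold for every $\mathcal M$ and $p$.

| Method | Best order of $\mathcal R_{\rm spec}$ | Parameters for the upper bound |
|---|---|---|
| No averaging, any profile | $\sigma$ | $\varepsilon=\sigma^{1/2}$ |
| Averaging, soft profile | $\sigma^{4/3}$ | $r=\varepsilon=\sigma^{2/3}$ |
| Averaging, hard profile, $m=1$ | $\sigma$ | $r=\varepsilon=\sigma^{1/2}$ |
| Averaging, hard profile, $m\ge2$ | between $\sigma^{4/3}$ and $\sigma^{4m/(3m+1)}$ | $r=\varepsilon=\sigma^{2m/(3m+1)}$ |

We do not determine the exponent in the last row. The bounds there do show that the method of [12], suitably tuned, beats the raw graph in order exactly when $m\ge2$.

**Remark 1.** By Theorem 1(i), a distance error $O(\sigma^{3/2})$ forces $r\asymp\sigma^{1/2}$, which is the scaling recommended in [12]. By Theorem 1(iii), this scaling gives $\mathcal R_{\rm spec}\ge c\sigma$ at every bandwidth, so it does no better in order than the raw graph. This agrees qualitatively with the numerical observation in [12] that a smaller radius gave better spectra.

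Theorem 2 is derived from a result that assumes nothing about the perturbation except its size.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold. Fix $\ell$, and let $\varepsilon\le c$. With probability at least $1-Cne^{-cn\varepsilon^{m+4}}$, the following hold simultaneously for all $\delta\le c\varepsilon$ and all clouds with $\max_i|w_i-x_i|\le\delta$.*

*(i) If $k$ is soft, or if $w_i-x_i\in T_{x_i}\mathcal M^\perp$ for all $i$, then*
$$|\lambda_\ell(\mathcal W_n,\varepsilon)-\lambda_\ell(\mathcal M)|\le C\big(\varepsilon^2+\delta^2/\varepsilon^2\big).$$

*(ii) In all cases the left side is at most $C\big(\varepsilon^2+((\delta+d_\infty)/\varepsilon)^\gamma\big)$.*

**Remark 2.** Both terms in (i) are necessary, by Theorem 1(ii) with $r=0$. For a soft profile and $\varepsilon=\sqrt\delta$ the error is $O(\delta)$. No estimator has a better order under arbitrary perturbations: uniform samples from concentric spheres of radii $1$ and $1+\delta$ can produce the same observations, and the eigenvalues differ by the factor $(1+\delta)^{m+2}$.

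### 1.4. Related and Future Work

For clean samples, spectral rates were proved in [4, 10, 6]. Rates of second order in $\varepsilon$ for simple eigenvalues appear in [11, 18, 7], so the term $\varepsilon^2$ in Theorem 3 is not the novelty.

For perturbed samples, Burago, Ivanov and Kurylev [5] and the authors of [12] bracket the perturbed graph between two clean ones, at a cost linear in $\delta/\varepsilon$. Divol [7] extends the framework of [5]. The closest result to Theorem 3 is that of Ageev and Aizenbud [2]. For Lipschitz profiles and arbitrary perturbations they obtain errors $O(\varepsilon+\delta/\varepsilon)$ for eigenvalues and $O(\varepsilon+\sqrt{\delta/\varepsilon})$ for eigenvectors. For our somewhat smoother soft profiles, and at the same sample size, Theorem 3 squares the first bound and Remark 3 removes the square root from the second. Even with a second-order clean rate, bracketing gives only $\varepsilon^2+\eta/\varepsilon\ge c\sigma$ for the regularized graph.

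Several of our tools are borrowed. The quadratic dependence of an eigenvalue error on a residual is classical [17]. Measuring graph residuals in the dual energy norm comes from [11, 7]. Lemma 2 uses a discrete Hajłasz gradient [13] and an interpolation in the spirit of [4]. Proposition 1 refines the estimates of [12] by isolating the mean-shift drift [9]. The test function in Section 4.3 is the usual homogenization corrector [3].

Appendix A adapts the Landau–Hlawka smoothing argument for lattice points [14]. Fourier bounds of this kind are applied to repeated distances in [16]. The exponent $\gamma$ is the classical exponent for the relative lattice point error, which suggests that closing the gap in the table may be difficult.

Theorem 1 concerns ball averaging followed by a graph Laplacian. It is not a bound over all estimators. Methods that estimate tangent spaces [1, 20] are outside its scope, although Theorem 3 applies to the output of any denoiser. Local averaging under Gaussian noise is studied in [21].

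### 1.5. Outline

Section 2 describes how averaging moves the points. Section 3 proves Theorems 3 and 2. Section 4 constructs the examples that prove Theorem 1. The Fourier estimate needed for hard profiles is in Appendix A.

## 2. Displacement by Local Averaging

### 2.1. Preliminaries

Let $\mathrm{II}$ be the second fundamental form and $J_x$ the Jacobian of $\exp_x$. For small $v\in T_x\mathcal M$,
$$\exp_xv=x+v+\tfrac12\mathrm{II}_x(v,v)+O(|v|^3),\qquad |\exp_xv-x|=|v|+O(|v|^3),\qquad J_x(v)=1+O(|v|^2).\tag{2.1}$$
If $z$ is normal at $x$, then $|\langle x'-x,z\rangle|\le C|z||x'-x|^2$ for all $x'\in\mathcal M$ [8]. Hence, for normal vectors $z,z'$ at $x,x'$ of length at most $s$,
$$|x+z-x'-z'|^2=(1+O(s))|x-x'|^2+O(s^2).\tag{2.2}$$
Let $\varphi$ be $k$ or $k'$, where $k'=0$ on $[1,\infty)$. By (2.1), for bounded $G$,
$$\int_{\mathcal M}\varphi\Big(\frac{|x-y|^2}{\varepsilon^2}\Big)G(y)\,d\mathrm{vol}(y)=\int_{T_x\mathcal M}\varphi\Big(\frac{|v|^2}{\varepsilon^2}\Big)G(\exp_xv)\,dv+O\Big(\varepsilon^{m+2}\sup_{B_{\mathcal M}(x,2\varepsilon)}|G|\Big).\tag{2.3}$$
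Indeed, the two kernels differ by $O(\varepsilon^2)$ outside a shell of volume $O(\varepsilon^{m+2})$.

We use Bernstein's inequality in the following form. Suppose that $n$ i.i.d. vectors have norm at most $A$ and second moment at most $V$. Then their mean is farther than $t$ from its expectation with probability at most
$$2\exp\big(-cnt^2/(V+At)\big),\tag{2.4}$$
where $c$ is universal [19]. The same holds for a real U-statistic of order two whose kernel satisfies these bounds [15, Section 5].

### 2.2. Bounding the Displacement

Define the $C^1$ vector field $B=\frac1{m+2}\big(\nabla\log p+\frac12\operatorname{tr}\mathrm{II}\big)$ along $\mathcal M$.

**Proposition 1.** *If $r\le c$ and $\sigma\le cr$, then with probability at least $1-Cne^{-cnr^{m+4}}$,*
$$\max_i|\bar y_i-x_i-r^2B(x_i)|\le C\eta .$$

*Proof.* We may assume $nr^{m+4}\ge1$. Fix $y=x+z$ with $z$ normal at $x$ and $|z|\le\sigma$. Put $Y=X+Z$ and
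$$\mathcal A=\{|Y-y|<r\},\qquad \mathcal A_0=\{d_{\mathcal M}(X,x)<r\}.$$
The number $\eta/r=r^2+\sigma^2/r^2$ is small and is at least $\sigma$. By (2.1) and (2.2), we have $|d_{\mathcal M}(X,x)-r|\le C\eta$ on the symmetric difference of the two events. Its probability is therefore at most $C(\eta/r)\mathbb P(\mathcal A_0)$. Since $|Y-x|\le2r$ on both events,
$$\big|\mathbb E[Y\mid\mathcal A]-\mathbb E[Y\mid\mathcal A_0]\big|\le C\eta .$$
The event $\mathcal A_0$ depends only on $X$, so $\mathbb E[Z\mid\mathcal A_0]=0$. The uniform law on a ball of radius $r$ in $\mathbb R^m$ has covariance $r^2I/(m+2)$. Thus (2.1) gives $\mathbb E[X\mid\mathcal A_0]=x+r^2B(x)+O(r^3)$.

Now condition on $(x_i,z_i)=(x,z)$. For $j\ne i$, the vectors $\mathbf 1\{|y_j-y|<r\}(y_j-\mathbb E[Y\mid\mathcal A])$ are centered, with $A=2r$ and $V=Cr^{m+2}$. By (2.4), outside an event of probability $Ce^{-cnr^{m+4}}$, their sum has norm at most $nr^{m+3}$ and at least $cnr^m$ of the indicators equal one. The term $j=i$ has norm at most $r\le nr^{m+3}$. Hence $|\bar y_i-\mathbb E[Y\mid\mathcal A]|\le Cr^3$, and a union bound finishes the proof. ∎

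## 3. From Displacements to Global Estimates

On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum u_iv_i$ and its norm $\|\cdot\|$. A function on $\mathcal M$ is identified with the vector of its values at the *clean* points. Put
$$k^{\mathcal W}_{ij}=k\Big(\frac{|w_i-w_j|^2}{\varepsilon^2}\Big),\qquad E_{\mathcal W}(u,v)=\langle\Delta_{\mathcal W}u,v\rangle=\frac1{n^2\varepsilon^{m+2}}\sum_{i,j}k^{\mathcal W}_{ij}(u_i-u_j)(v_i-v_j).$$
We write $E_{\mathcal W}(u)=E_{\mathcal W}(u,u)$ and $E_{\mathcal M}(u)=\int|\nabla u|^2p^2\,d\mathrm{vol}$. The cloud $\mathcal W_n$ is as in Theorem 3, and
$$\tau=\varepsilon+\delta/\varepsilon .$$
Note that $\delta\le\tau^2$. We may assume $n\varepsilon^{m+4}\ge1$.

### 3.1. The Clean Sample

Let $U$ be the span of the first $L$ eigenfunctions of $\Delta_{\mathcal M}$, where $L\ge\ell$ will be fixed in Lemma 2. Call $u\in U$ *normalized* if $\|u\|_{L^2(\mu)}=1$. The eigenvalue equation has $C^1$ coefficients, so elliptic regularity gives $U\subset C^2\cap H^3$.

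Choose a maximal $\varepsilon/20$-separated set $\{q_a\}$ in $(\mathcal M,d_{\mathcal M})$. Its Voronoi cells $Q_a$ satisfy $\mu(Q_a)\asymp\varepsilon^m$. Let $\{\phi_a\}$ be the partition of unity obtained by normalizing the functions $(\varepsilon/10-d_{\mathcal M}(\cdot,q_a))_+$. Then $|\nabla\phi_a|\le C/\varepsilon$.

**Lemma 1.** *With probability at least $1-Cne^{-cn\varepsilon^{m+4}}$, the following hold for all $a$ and $i$, all $\theta\in[\varepsilon^2,1]$ and all normalized $u\in U$. The constants may depend on $L$.*

*(a) $|\mu_n(Q_a)/\mu(Q_a)-1|\le\varepsilon$.*

*(b) $\#\{j:\ \big||x_i-x_j|-\varepsilon\big|\le\theta\varepsilon\}\le C\theta n\varepsilon^m$.*

*(c) $\|\Delta_{\mathcal X}u-\Delta_{\mathcal M}u\|\le C\varepsilon$.*

*(d) $\big|\|u\|^2-1\big|+|E_{\mathcal X}(u)-E_{\mathcal M}(u)|\le C\varepsilon^2$.*

*(e) $|F_i|\le C$, where*
$$F_i=\frac1{n\varepsilon^{m+4}}\sum_jk'\Big(\frac{|x_i-x_j|^2}{\varepsilon^2}\Big)(u_i-u_j)^2(x_i-x_j).$$

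*Proof.* Part (a) follows from (2.4) and a union bound over the $O(\varepsilon^{-m})$ cells. The shell in (b) has mass $O(\theta\varepsilon^m)$, so for given $i,\theta$ the bound fails with probability at most $2e^{-cn\theta\varepsilon^m}$. It suffices to sum over $i$ and over dyadic $\theta$.

By linearity and polarization, (c)–(e) need only be proved for finitely many $u$. We first compute expectations. Put
$$N(x,v)=\int_{-1}^1|\nabla^3u|(\exp_xsv)\,ds.$$
The geodesic flow preserves $|v|$ and the measure $dv\,d\mathrm{vol}(x)$. Therefore $\int_{\mathcal M}\int_{|v|<\varepsilon}N^2\le C\varepsilon^m$.

Define
$$\Delta_\varepsilon u(x)=2\varepsilon^{-m-2}\int k(|x-y|^2/\varepsilon^2)(u(x)-u(y))\,d\mu(y).$$
Apply (2.3) and expand $u$ and $p$ along geodesics. The odd terms integrate to zero, and we obtain
$$|\Delta_\varepsilon u-\Delta_{\mathcal M}u|(x)\le C\min\Big\{1,\ \varepsilon+\varepsilon^{1-m}\int_{|v|<\varepsilon}N(x,v)\,dv\Big\}.$$
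This difference is thus bounded, and its $L^2(\mu)$ norm is $O(\varepsilon)$.

For the energy, apply (2.3) and then the geodesic flow for time $1/2$. With $x_\pm=\exp_x(\pm v/2)$,
$$\mathbb E\,E_{\mathcal X}(u)=\varepsilon^{-m-2}\iint k\Big(\frac{|v|^2}{\varepsilon^2}\Big)(u(x_+)-u(x_-))^2p(x_+)p(x_-)\,dv\,d\mathrm{vol}(x)+O(\varepsilon^2).$$
Here $p(x_+)p(x_-)=p(x)^2+O(|v|^2)$ and $(u(x_+)-u(x_-))^2=(\nabla u\cdot v)^2+O(|v|^4N)$. So the expectation is $E_{\mathcal M}(u)+O(\varepsilon^2)$.

For (e), observe that with $y=\exp_xv$,
$$(u(x)-u(y))^2(x-y)p(y)=-p(x)(\nabla u\cdot v)^2v+O(|v|^4).$$
The first term is odd in $v$. Hence (2.3) gives $\mathbb E[F_i\mid x_i]=O(1)$.

Finally, apply (2.4) with the following parameters, up to constants.

| Quantity | $A$ | $V$ | $t$ |
|---|---|---|---|
| $(\Delta_{\mathcal X}u)_i$ and $F_i$, given $x_i$ | $\varepsilon^{-m-1}$ | $\varepsilon^{-m-2}$ | $\varepsilon$ |
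| $E_{\mathcal X}(u)$ | $\varepsilon^{-m}$ | $\varepsilon^{-m}$ | $\varepsilon^2$ |
| Sample means of $u^2$ and $(\Delta_\varepsilon u-\Delta_{\mathcal M}u)^2$ | $1$ | $1$ | $\varepsilon^2$ |

Each exponent is at least $cn\varepsilon^{m+4}$. The factors $(n-1)/n$ cause errors $O(1/n)=O(\varepsilon^2)$. ∎

In Sections 3.2 and 3.3 we work on the event of Lemma 1, for both $k$ and the indicator profile. The arguments there are deterministic.

### 3.2. Bounding the Eigenvalue Error

**Lemma 2.** *(i) For each $v\in\mathbb R^n$ there is $g\in[0,\infty)^n$ such that $\|g\|^2\le CE_{\mathcal W}(v)$ and*
$$|v_i-v_j|\le\varepsilon(g_i+g_j)\quad\text{whenever }|x_i-x_j|\le2\varepsilon .$$

*(ii) Let $\Lambda=2\lambda_\ell(\mathcal M)+1$. One can choose $L$, depending only on $\mathcal M,p,k,\ell$, so that $E_{\mathcal W}(v)\ge\Lambda\|v\|^2$ for all $v\in\mathbb R^n$ orthogonal to $U$.*

*Proof.* Write $a\sim b$ if $d_{\mathcal M}(q_a,q_b)\le\varepsilon/5$. If $x_i\in Q_a$, $x_j\in Q_b$ and $a\sim b$, then $|w_i-w_j|\le\varepsilon/2$, so $k^{\mathcal W}_{ij}\ge k(1/4)$. Let $\bar v_a$ be the mean of $v$ over the sample points in $Q_a$, and put $f_0=\sum\bar v_a\mathbf 1_{Q_a}$. Lemma 1(a) and Jensen's inequality give
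$$\|v-f_0\|^2+\varepsilon^m\sum_{a\sim b}|\bar v_a-\bar v_b|^2\le C\varepsilon^2E_{\mathcal W}(v).\tag{3.1}$$

For (i), define
$$\varepsilon g_i=|v_i-f_0(x_i)|+\sum_{a\sim b,\ d_{\mathcal M}(q_a,x_i)\le4\varepsilon}|\bar v_a-\bar v_b|.$$
Each sum has $O(1)$ terms, and each pair $a\sim b$ occurs for $O(n\varepsilon^m)$ indices $i$. So (3.1) bounds $\|g\|^2$. If $|x_i-x_j|\le2\varepsilon$, follow a minimizing geodesic from $x_i$ to $x_j$ in steps of length at most $\varepsilon/10$. Consecutive cells are related by $\sim$. After removing repeated cells, the triangle inequality gives the bound on $|v_i-v_j|$.

For (ii), put $f=\sum\bar v_a\phi_a$. On $Q_a$ we have $f-\bar v_a=\sum_{b\sim a}(\bar v_b-\bar v_a)\phi_b$. By (3.1),
$$\|f-f_0\|^2_{L^2(\mu)}\le C\varepsilon^2E_{\mathcal W}(v),\qquad E_{\mathcal M}(f)\le C_0E_{\mathcal W}(v),$$
where $C_0$ does not depend on $L$. Choose $L\ge\ell$ with $\lambda_{L+1}(\mathcal M)>2C_0\Lambda$.

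Suppose that $v\perp U$, $\|v\|=1$ and $E_{\mathcal W}(v)<\Lambda$. The preceding bounds and Lemma 1(a) give $\|f\|_{L^2(\mu)}=1+O(\varepsilon)$. Since normalized $u\in U$ are uniformly Lipschitz, they also give $\int fu\,d\mu=\langle v,u\rangle+O(\varepsilon)=O(\varepsilon)$. Thus $C_0\Lambda\ge E_{\mathcal M}(f)\ge(1-C\varepsilon)\lambda_{L+1}(\mathcal M)$, which is false for small $\varepsilon$. ∎

**Lemma 3.** *For normalized $u\in U$ and all $v\in\mathbb R^n$,*
$$|E_{\mathcal W}(u,v)-\langle\Delta_{\mathcal M}u,v\rangle|\le C\varepsilon\|v\|+C\tau E_{\mathcal W}(v)^{1/2}.$$

*Proof.* The difference $k^{\mathcal W}_{ij}-k^{\mathcal X}_{ij}$ is bounded, and it vanishes unless $|x_i-x_j|\le2\varepsilon$. It is $O(\tau)$ unless $\big||x_i-x_j|-\varepsilon\big|\le2\delta$. By Lemma 1(b), $\sum_j|k^{\mathcal W}_{ij}-k^{\mathcal X}_{ij}|\le C\tau n\varepsilon^m$. Using $|u_i-u_j|\le C\varepsilon$ and Lemma 2(i), we get
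$$|E_{\mathcal W}(u,v)-E_{\mathcal X}(u,v)|\le\frac{C}{n^2\varepsilon^m}\sum_{i,j}|k^{\mathcal W}_{ij}-k^{\mathcal X}_{ij}|(g_i+g_j)\le C\tau\|g\|.$$
Now apply Lemma 1(c). ∎

**Remark 3.** Let $u\in U$ be a normalized eigenfunction with eigenvalue $\lambda$, and fix $\alpha>0$. Let $v_+$ and $v_-$ be its projections onto the spectral subspaces of $\Delta_{\mathcal W}$ for $[\lambda+\alpha,\infty)$ and $(-\infty,\lambda-\alpha]$. For $v=v_\pm$, the left side of Lemma 3 is at least $c_\alpha(\|v\|^2+E_{\mathcal W}(v))$. Hence $\|v_\pm\|\le C_\alpha(\varepsilon+\delta/\varepsilon)$. This eigenvector bound holds for all profiles.

It is now enough to control the energy of smooth functions. Put
$$\beta=\max\{|E_{\mathcal W}(u)-E_{\mathcal X}(u)|:\ u\in U\text{ normalized}\}.$$

**Proposition 2.** $|\lambda_\ell(\mathcal W_n,\varepsilon)-\lambda_\ell(\mathcal M)|\le C(\beta+\tau^2)$.

*Proof.* By Lemma 1(d), restriction to the sample is injective on $U$. The upper bound follows from that estimate and the min–max principle, applied to the span of the first $\ell$ eigenfunctions.

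For the lower bound, let $u$ lie in the span of the eigenfunctions with indices $\ell,\dots,L$, and let $v\perp U$. Since $\Delta_{\mathcal M}u\in U$, we have $\langle\Delta_{\mathcal M}u,v\rangle=0$. Lemmas 3 and 2(ii) give
$$2|E_{\mathcal W}(u,v)|\le C\tau\|u\|E_{\mathcal W}(v)^{1/2}\le C\tau^2\|u\|^2+\tfrac12E_{\mathcal W}(v).$$
Consequently
$$E_{\mathcal W}(u+v)\ge\big(\lambda_\ell(\mathcal M)-C\beta-C\tau^2\big)\|u\|^2+\lambda_\ell(\mathcal M)\|v\|^2.$$
The vectors $u+v$ form a subspace of codimension $\ell-1$, so the min–max principle applies. ∎

### 3.3. Bounding the Energy Error

*Proof of Theorem 3.* By Proposition 2 it remains to bound $\beta$. Only pairs with $|x_i-x_j|\le2\varepsilon$ contribute. For these, put $\xi_i=w_i-x_i$, $s_{ij}=|x_i-x_j|^2/\varepsilon^2$ and $\tilde s_{ij}=|w_i-w_j|^2/\varepsilon^2$. Then
$$\tilde s_{ij}-s_{ij}=2\varepsilon^{-2}(x_i-x_j)\cdot(\xi_i-\xi_j)+O(\tau^2)=O(\tau).$$

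*Normal displacements.* By (2.2), $\tilde s_{ij}-s_{ij}=O(\tau^2)$. Lemma 1(b), with $\theta=C\tau^2$ and $\theta=1$, gives $\sum_j|k^{\mathcal W}_{ij}-k^{\mathcal X}_{ij}|\le C\tau^2n\varepsilon^m$. Hence $\beta\le C\tau^2$.

*Soft profiles.* The remainder $k(\tilde s_{ij})-k(s_{ij})-k'(s_{ij})(\tilde s_{ij}-s_{ij})$ is $O(\tau^2)$ unless $|s_{ij}-1|\le C\tau$. In that case it is $O(\tau)$, because $k$ is globally Lipschitz. By Lemma 1(b) there are $O(\tau n^2\varepsilon^m)$ such pairs. Using the symmetry in $i$ and $j$, we obtain
$$E_{\mathcal W}(u)-E_{\mathcal X}(u)=\frac4n\sum_i\xi_i\cdot F_i+O(\tau^2).$$
By Lemma 1(e), the first term is $O(\delta)$. So $\beta\le C\tau^2$, and part (i) is proved.

*Hard profiles.* If $m=1$, Lemma 1(b) with $\theta=\varepsilon^2+2\delta/\varepsilon$ gives $\beta\le C\theta$, as required. Let $m\ge2$. The argument for soft profiles applies to the continuous function $k-k(1^-)\mathbf 1_{[0,1)}$. By linearity we may therefore assume that $k$ is the indicator profile.

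Put $t=(3\delta+d_\infty)/\varepsilon$. Since $\beta\le C$ always, we may assume that $t$ is small. Let $\tilde x_i$ be the point of $\mathcal M$ nearest to $w_i$, so that $d_{\mathcal M}(x_i,\tilde x_i)\le3\delta$. Put $e_i=u(\tilde x_i)-u(x_i)$. Then $|e_i|\le C\delta$ and $E_{\mathcal W}(e)\le C\tau^2$. Lemma 3 gives $|E_{\mathcal W}(u,e)|\le C\tau^2$, and so
$$E_{\mathcal W}(u)=E_{\mathcal W}(u+e)+O(\tau^2).$$
Let $\nu$ be the empirical measure of the $\tilde x_i$, and define
$$I_\rho(\nu)=\varepsilon^{-m-2}\iint\mathbf 1\{|x-y|<\rho\varepsilon\}(u(x)-u(y))^2\,d\nu(x)\,d\nu(y).\tag{3.2}$$
By (2.2), $E_{\mathcal W}(u+e)$ lies between the two numbers $k(0)I_{1\pm C\tau^2}(\nu)$. Also $E_{\mathcal X}(u)=k(0)I_1(\mu_n)$. Both $\nu$ and $\mu_n$ are images of $\mu$ under maps that move points by at most $t\varepsilon$. Lemma 8 in Appendix A therefore gives $\beta\le C(\varepsilon^2+t^\gamma)$. ∎

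### 3.4. Application to Local Regularization

*Proof of Theorem 2.* Part (i) is the normal case of Theorem 3(i).

For (ii), put $w_i=\bar y_i-r^2B(x_i)$. On the event of Proposition 1 we have $|w_i-x_i|\le C\eta$. Since $B$ is Lipschitz,
$$\big||\bar y_i-\bar y_j|-|w_i-w_j|\big|\le Cr^2|x_i-x_j|\le Cr^2(|w_i-w_j|+\varepsilon).$$
Let $\varepsilon_\pm=(1\pm C_1r^2)\varepsilon$ with $C_1$ large. Then
$$(1-Cr^2)\,k\Big(\frac{|w_i-w_j|^2}{\varepsilon_-^2}\Big)\le k\Big(\frac{|\bar y_i-\bar y_j|^2}{\varepsilon^2}\Big)\le(1+Cr^2)\,k\Big(\frac{|w_i-w_j|^2}{\varepsilon_+^2}\Big).$$
For $|w_i-w_j|\ge\varepsilon/2$ this follows from monotonicity. For the other pairs it holds because $\log k$ is Lipschitz on $[0,1/2]$. By the min–max principle, $\lambda_\ell(\bar{\mathcal Y}_n,\varepsilon)$ lies between the numbers $(1\pm Cr^2)\lambda_\ell(\mathcal W_n,\varepsilon_\pm)$. Apply Theorem 3 at both bandwidths with $\delta=C\eta$. ∎

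## 4. Worst-Case Examples

A ball captures fewer points where the noise is larger. Averaging therefore pushes points along the manifold, toward regions of small noise. An oscillating noise amplitude turns a uniform density into an oscillating one, and this changes the spectrum. We now make this effect quantitative.

### 4.1. The Torus and the Noise

Let $R_1=3$ and $R_2=\dots=R_m=1$. We identify $\mathcal M$ with $\prod_a\mathbb R/2\pi R_a\mathbb Z$ through the isometric embedding
$$\iota(x)=\big(R_ae^{\mathrm ix^a/R_a}\big)_{a\le m}\in\mathbb C^m\subset\mathbb R^d.$$
Superscripts denote coordinates of points of the torus. The density $p$ is constant, and the first six eigenvalues are $0,\ p/9,\ p/9,\ 4p/9,\ 4p/9,\ p$.

Differences $v$ of points are represented by vectors of least norm. The chord length $D(v)=|\iota(v)-\iota(0)|$ satisfies $\frac2\pi|v|\le D(v)\le|v|$ and $D(v)=|v|+O(|v|^3)$.

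Fix a unit vector $e$ orthogonal to $\mathbb C^m$. Our model observations are
$$Y^\circ=\iota(X)\pm s(X^1)e,$$
with an independent fair sign and a real-analytic amplitude $0\le s\le2\sigma/3$. For $y$ in the support of $Y^\circ$, put $T(y)=\mathbb E[Y^\circ\mid|Y^\circ-y|<r]$. For $r=0$, put $T(y)=y$.

The function $|Y^\circ-y|^2$ is analytic and nonconstant on each of the two sheets. So spheres centered at $y$ have probability zero, and $T$ is continuous. The model noise has no density on the normal space, but it can be approximated by admissible laws.

**Lemma 4.** *For each $\zeta>0$ there is an admissible noise, coupled with the model noise, such that almost surely $\max_i|\bar y_i-T(y_i^\circ)|\le\zeta$ for all large $n$.*

*Proof.* Add to the model noise a vector that, given $X$ and the sign, is uniform on the normal ball of radius $\zeta'<\sigma/3$. The resulting law is admissible, and the case $r=0$ is clear.

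Let $r>0$. The index sets averaged at $y_i$ and at $y_i^\circ$ differ only in indices with $\big||y_j^\circ-y_i^\circ|-r\big|\le2\zeta'$. By compactness, the probability of this shell tends to zero with $\zeta'$, uniformly in its center. The probability of the ball is bounded below. Euclidean balls form a Vapnik–Chervonenkis class, so their empirical masses and first moments converge uniformly, almost surely. It remains to take $\zeta'$ small. ∎

For $y=\iota(x)\pm s(x^1)e$, the $a$-th complex coordinate of $T(y)$ is $R_ae^{\mathrm ix^a/R_a}\,\mathbb Ee^{\mathrm iV_a/R_a}$. Here $V=0$ if $r=0$. Otherwise $V$ has density proportional to $\mathbf 1_{A_+}+\mathbf 1_{A_-}$, where
$$A_\pm=\{v:\ D(v)^2+(s(x^1+v_1)\pm s(x^1))^2<r^2\}.$$
These expectations have modulus in $[1-Cr^2,1]$. For $a\ge2$ they are positive, by symmetry. Define
$$\xi(x^1)=3\arg\mathbb Ee^{\mathrm iV_1/3},\qquad \Phi(x)=(x^1+\xi(x^1),x^2,\dots,x^m).$$
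The inequality $|\rho e^{\mathrm i\theta}-\rho'e^{\mathrm i\theta'}|^2\ge\rho\rho'|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|^2$ gives, for $y,y'$ above $x,x'$,
$$|T(y)-T(y')|\ge(1-Cr^2)\,D(\Phi(x)-\Phi(x')).\tag{4.1}$$
The sample is almost surely dense in the support. Hence Lemma 4 shows that
$$\mathcal R_{\rm dist}\ge\big||T(y)-T(y')|-D(x-x')\big|\qquad\text{whenever }d_{\mathcal M}(x,x')<r.\tag{4.2}$$

The next lemma is the spectral counterpart of (4.2). We write $\operatorname{Av}$ for the mean over a period in the variable $q$. We put $\tilde\varepsilon=(1+C_2h^2)\varepsilon$, where $C_2$ is a large constant independent of $s$.

**Lemma 5.** *Suppose that $\xi$ is $C^1$ with $|\xi'|\le1/2$ and has period $2\pi/\omega$ for a positive integer $\omega$. Let $1+b$ be the density of $X^1+\xi(X^1)$ relative to the uniform law. For every real $C^1$ function $\chi$ with the same period,*
$$\mathcal R_{\rm spec}\ge\frac p9\big(1-(1+Ch^2)\mathcal J\big),$$
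*where*
$$\mathcal J=\int_{\mathbb R^m}k(|w|^2)w_1^2\operatorname{Av}\Big[(1+b(q))(1+b(q+\tilde\varepsilon w_1))\Big(1+\int_0^1\chi'(q+t\tilde\varepsilon w_1)\,dt\Big)^2\Big]dw .$$

*Proof.* Let $u(x)=\exp(\mathrm i(q+\chi(q))/3)$, where $q=x^1+\xi(x^1)$. Translation by $2\pi/\omega$ multiplies $u$ by $e^{2\pi\mathrm i/(3\omega)}\ne1$, so $u$ has mean zero. Since $|u|=1$, its empirical variance tends to one. Applying the variational principle to its real and imaginary parts, we see that $\limsup\lambda_2(\bar{\mathcal Y}_n,\varepsilon)$ is at most the upper limit of the energy of $u$.

Use the noise of Lemma 4. By monotonicity of $k$ and the strong law for U-statistics, this upper limit is at most
$$\varepsilon^{-m-2}\,\mathbb E\Big[k\Big(\frac{(|T(Y^\circ)-T(Y^{\circ\prime})|-2\zeta)_+^2}{\varepsilon^2}\Big)|u(X)-u(X')|^2\Big],$$
where primes denote an independent copy. Insert (4.1) and let $\zeta\to0$. The law of $v=\Phi(X')-\Phi(X)$ is absolutely continuous, so by dominated convergence we may bound the weight by $k(|v|^2/\tilde\varepsilon^2)$. Finally,
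$$|u(X')-u(X)|\le\tfrac13|v_1+\chi(q+v_1)-\chi(q)|.$$
The substitution $v=\tilde\varepsilon w$ gives the bound $\frac p9(\tilde\varepsilon/\varepsilon)^{m+2}\mathcal J$. ∎

### 4.2. Constant Amplitude

**Proposition 3.** *We have $\mathcal R_{\rm dist}\ge cr^3$ and $\mathcal R_{\rm spec}\ge ch^2$.*

*Proof.* Take $s=0$. Then $T$ multiplies the $a$-th circle by $\mathbb E\cos(V_a/R_a)\in[1-Cr^2,1-cr^2]$. The distance between two image points is a function $D_r(v)$ of the difference of the original points, and
$$(1-Cr^2)D\le D_r\le(1-cr^2)D.$$
The first claim follows from (4.2) with $d_{\mathcal M}(x,x')=r/2$.

For the second claim it suffices to study the cloud $\mathcal T_n=(T(y_i^\circ))_i$. Indeed, the operator norm of $\Delta_{\bar{\mathcal Y}}-\Delta_{\mathcal T}$ is at most twice the largest row sum of the absolute changes in weights. In Lemma 4 each distance changes by at most $2\zeta$, and the level sets of $D_r$ are null. By (2.4) and the Borel–Cantelli lemma, the upper limit of this norm tends to zero with $\zeta$.

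For $j=1,2$, put
$$\Lambda_j=\frac{2p}{\varepsilon^{m+2}}\int k\Big(\frac{D_r(v)^2}{\varepsilon^2}\Big)\big(1-\cos(jv_1/3)\big)\,dv=\frac{j^2p}9+e_j .$$
Then $e_j=O(h^2)$. For $u(x)=e^{\mathrm ijx^1/3}$, (2.4) gives $\|\Delta_{\mathcal T}u-\Lambda_ju\|\to0$ almost surely. Thus $\Lambda_j$ is within $o(1)$ of an eigenvalue of $\Delta_{\mathcal T}$.

Since $D_r\le D$, Theorem 3 with $\delta=0$ gives $\lambda_6(\mathcal T_n,\varepsilon)\ge\lambda_6(\mathcal X_n,\varepsilon)\ge3p/4$ for large $n$. So the eigenvalue in question is one of the first five, and
$$\mathcal R_{\rm spec}\ge\operatorname{dist}\big(\Lambda_j,\{0,p/9,4p/9\}\big)=|e_j| .$$
The identity $4(1-\cos t)-(1-\cos2t)=2(1-\cos t)^2$ gives $4e_1-e_2\ge c\varepsilon^2$. The bound $D_r(v)\le(1-cr^2)|v|$ gives $e_1\ge cr^2-C\varepsilon^2$. Together they imply $\max_j|e_j|\ge ch^2$. ∎

By Proposition 3, any bound $\mathcal R_{\rm spec}\ge cA-Ch^2$ improves to $\mathcal R_{\rm spec}\ge c(A+h^2)$ with a smaller $c$. The same applies to distances, with $r^3$ in place of $h^2$. We use this below without comment.

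*Proof of Theorem 1 for $r<\sigma$.* Take $s=2\sigma/3$. The two sheets are farther apart than $r$, so averaging acts on each separately, as in Proposition 3. Taking $x=x'$ and opposite signs in (4.2) gives $\mathcal R_{\rm dist}\ge4\sigma/3$ when $r>0$.

Put $\alpha=4s^2/\varepsilon^2$. A pair on opposite sheets has weight $k(t+\alpha)\le k((1+\alpha)t)$, where $t=D_r^2/\varepsilon^2$. For such pairs the bandwidth is thus divided by at least $\sqrt{1+\alpha}$. They have probability $1/2$. The proof of Lemma 5, with $\xi=\chi=0$, now gives
$$\mathcal R_{\rm spec}\ge\frac p9\Big(1-(1+Ch^2)\,\frac{1+(1+\alpha)^{-(m+2)/2}}2\Big)\ge c\min\{1,\alpha\}-Ch^2 .\qquad∎$$

### 4.3. Slowly Oscillating Amplitude

From now on $r\ge\sigma$, and
$$s(q)=s_0f(\omega q),\qquad f(\theta)=\sqrt{2+\cos\theta},$$
where $\omega$ is a positive integer. We use a small number $\kappa$, to be fixed in terms of $m$ and $k$, and we assume $h\le\kappa/2$. Constants do not depend on $\kappa$ unless it appears as a subscript.

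**Lemma 6.** *If $s_0=\kappa\sigma$ and $\omega r\le\kappa$, then $\xi(q)=s_0^2\omega\,G(\omega q)$, where $G$ is $2\pi$-periodic and $\|G-\frac12\sin\|_{C^2}\le C\kappa$.*

*Proof.* Put $t=s_0^2/r^2$, $\alpha=\omega r$ and $\theta=\omega q$. Then
$$r^{-1}A_\pm=\{|w|<2:\ r^{-2}D(rw)^2+t(f(\theta+\alpha w_1)\pm f(\theta))^2<1\}.$$
Regard $t,\alpha,r$ as independent parameters near zero. The defining function is smooth in all variables, including at $r=0$, and is $C^2$-close to $|w|^2$. So these sets are convex neighborhoods of the origin. By the implicit function theorem, their radial functions depend smoothly on the parameters. Hence
$$\Xi(t,\alpha,r,\theta):=\frac\xi r=\frac3r\arg\sum_\pm\int_{r^{-1}A_\pm}e^{\mathrm irw_1/3}\,dw$$
is smooth. At $r=0$ it is the first coordinate of the joint centroid of the two sets.

The sets are symmetric if $t=0$ or $\alpha=0$, and then $\Xi=0$. Therefore $\Xi=t\alpha\,G(t,\alpha,r,\theta)$ with $G$ smooth.

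At $r=0$, the radial function in the direction $\vartheta$ is $1-\frac t2(f(\theta+\alpha\vartheta_1)\pm f(\theta))^2+O(t^2)$. Summing over the signs gives
$$\partial_t\Xi(0,\alpha,0,\theta)=-\frac1{2\alpha_m}\int_{S^{m-1}}\vartheta_1f(\theta+\alpha\vartheta_1)^2\,d\vartheta .$$
Since $\int_{S^{m-1}}\vartheta_1^2\,d\vartheta=\alpha_m$, we find $G(0,0,0,\theta)=-\frac12(f^2)'(\theta)=\frac12\sin\theta$. The actual values of $t,\alpha,r$ are at most $\kappa$, and $rt\alpha=s_0^2\omega$. ∎

*Proof of Theorem 1(i) for $r\ge\sigma$.* Take $s_0=\kappa\sigma$ and an integer $\omega\in[\kappa/(2r),\kappa/r]$. Put $a=s_0^2\omega^2$. Lemma 6 gives $a/4\le\xi'\le a$ on $[0,r/2]$. Apply (4.1) and (4.2) to $x=0$ and $x'=(r/2,0,\dots,0)$. This yields
$$\mathcal R_{\rm dist}\ge ar/8-Cr^3\ge c_\kappa\sigma^2/r-Cr^3.\qquad∎$$

*Proof of Theorem 1(iii).* Take $s_0=\kappa\sigma$ and an integer $\omega\in[\kappa/(2h),\kappa/h]$. Then $a=s_0^2\omega^2$ satisfies $\kappa^4\sigma^2/(4h^2)\le a\le\kappa^4$. We have $1+b(q+\xi(q))=1/(1+\xi'(q))$, so Lemma 6 gives
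$$\operatorname{Av}b=0,\qquad|b|\le Ca,\qquad|b'|\le Ca\omega,\qquad\operatorname{Av}b^2\ge ca^2.$$
In Lemma 5 choose $\chi'=-2b$. For $|w|\le1$, write $b_1=b(q+\tilde\varepsilon w_1)$ and $b_2=\int_0^1b(q+t\tilde\varepsilon w_1)\,dt$. The expression to be averaged is
$$(1+b)(1+b_1)(1-2b_2)^2=1+(b+b_1-4b_2)+\big(bb_1-4b_2(b+b_1)+4b_2^2\big)+O(a^3).$$
The linear part has mean exactly zero. Since $\omega\tilde\varepsilon\le2\kappa$, both $b_1$ and $b_2$ equal $b+O(\kappa a)$. The quadratic part is therefore $-3b^2+O(\kappa a^2)$. For small $\kappa$ we obtain
$$\mathcal J\le1-3\operatorname{Av}b^2+C\kappa a^2\le1-ca^2 .$$
Lemma 5 gives $\mathcal R_{\rm spec}\ge c_\kappa\sigma^4/h^4-Ch^2$. ∎

### 4.4. Rapidly Oscillating Amplitude on a Curve

Let $m=1$, so that $D(v)^2=18(1-\cos(v/3))$. Let $r_0=r+O(r^3)$ be the positive solution of $D(r_0)=r$. The boundary of an interval has only two points, and so averaging does not damp rapid oscillations of the amplitude.

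**Lemma 7.** *If $\omega r\ge1/\kappa$ and $s_0^2=\kappa r/\omega$, then $\xi$ is $C^1$, and*
$$|\xi|\le C\kappa/\omega,\qquad\xi'(q)=\frac\kappa2\sin(\omega r_0)\cos(\omega q)+O(\kappa^2).$$

*Proof.* Put $N_\pm(q,v)=(s(q+v)\pm s(q))^2$. Then $0\le N_\pm\le12\kappa r/\omega\le12\kappa^2r^2$. Its first derivatives are $O(\kappa r)$, and its second derivatives are $O(\kappa r\omega)$.

The set $A_\pm$ contains $[-r/2,r/2]$ and lies in $(-r_0,r_0)$. On each of the two remaining intervals, $D^2+N_\pm$ is strictly monotone. So $A_\pm$ is an interval with endpoints
$$v^L_\pm=-r_0+O(\kappa/\omega),\qquad v^R_\pm=r_0+O(\kappa/\omega).$$
Implicit differentiation of $D(v)^2+N_\pm(q,v)=r^2$ gives
$$(v^R_\pm)'=-\frac{\partial_qN_\pm(q,r_0)}{2r}+O(\kappa^2),\qquad(v^L_\pm)'=\frac{\partial_qN_\pm(q,-r_0)}{2r}+O(\kappa^2).$$
The endpoint estimates imply $\xi=O(\kappa/\omega)$. By the definition of $\xi$, we have $\sum_\pm\int_{A_\pm}\sin((v-\xi)/3)\,dv=0$. Differentiating this identity yields
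$$\xi'=\frac14\sum_\pm\big((v^R_\pm)'+(v^L_\pm)'\big)+O(\kappa^2).$$
Finally, $N_++N_-=2s(q+v)^2+2s(q)^2$. Up to $O(\kappa^2)$, the sum therefore equals
$$\frac{(s^2)'(q-r_0)-(s^2)'(q+r_0)}r=2\kappa\sin(\omega r_0)\cos(\omega q).\qquad∎$$

*Proof of Theorem 1(iv).* Put
$$\omega_0=\max\Big\{\frac r{\sigma^2},\ \frac1{\kappa\min\{r,\varepsilon\}}\Big\}.$$
In $[\omega_0,2\omega_0]$, the condition $\sin(\omega\tilde\varepsilon)\le-1/2$ holds on a set of relative measure $1/3+O(\kappa)$. The condition $|\sin(\omega r_0)|\le1/4$ holds on a set of relative measure at most $1/6+O(\kappa)$. Choose a point of the first set outside the second and round it up. This gives an integer $\omega\in[\omega_0,3\omega_0]$ with
$$\sin\Omega\le-\tfrac13,\qquad|\sin(\omega r_0)|\ge\tfrac15,\qquad\text{where }\Omega=\omega\tilde\varepsilon\ge1/\kappa .$$

Take $s_0^2=\kappa r/\omega\le\kappa\sigma^2$. Lemma 7 gives $b(q)=-\frac\kappa2\sin(\omega r_0)\cos(\omega q)+O(\kappa^2)$. By Parseval's identity,
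$$\operatorname{Av}[b(q)b(q+v)]=\sum_{j\ge1}a_j\cos(j\omega v),$$
where $a_j\ge0$, $a_1=\frac{\kappa^2}8\sin^2(\omega r_0)+O(\kappa^3)$ and $\sum_{j\ge2}a_j=O(\kappa^4)$. Two integrations by parts give
$$\int_{-1}^1k(w^2)w^2\cos(j\Omega w)\,dw=2k(1^-)\frac{\sin(j\Omega)}{j\Omega}+O(\Omega^{-2}).$$
Now take $\chi=0$ in Lemma 5. Since $k(1^-)>0$, for small $\kappa$ we get
$$\mathcal J-1=\frac1\Omega\Big(\frac{\kappa^2}4k(1^-)\sin^2(\omega r_0)\sin\Omega+O(\kappa^3)\Big)\le-\frac{c\kappa^2}\Omega .$$
Moreover, $1/\Omega\ge c\min\{\sigma^2/(r\varepsilon),\kappa r/h\}\ge c\kappa\sigma^2/h^2$. Hence $\mathcal R_{\rm spec}\ge c_\kappa\sigma^2/h^2-Ch^2$. This completes the proof of Theorem 1. ∎

## Appendix A. Estimating the Energy for the Indicator Profile

**Lemma 8.** *Let $m\ge2$ and $u\in C^2(\mathcal M)$, and fix $C_*>0$. Let $\nu=S_\#\mu$, where $d_{\mathcal M}(x,Sx)\le t\varepsilon$ almost everywhere and $0<t,\varepsilon\le c$. Put $\theta=\varepsilon^2+t^\gamma$. Then the functional (3.2) satisfies*
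$$|I_\rho(\nu)-I_1(\mu)|\le C\theta\qquad\text{for }|\rho-1|\le C_*\theta .$$
*The constants may depend on $C_*$ and $\|u\|_{C^2}$.*

*Proof.* **Smoothing.** Let $q_a,\phi_a$ be as in Section 3.1. On $B_{\mathcal M}(q_a,5\varepsilon)$ use the chart $\Psi_a=\varepsilon^{-1}\exp_{q_a}^{-1}$, with values in $\mathbb R^m$. It satisfies $|\Psi_ax-\Psi_ay|=(1+O(\varepsilon^2))|x-y|/\varepsilon$.

Let $\psi$ be a smooth even probability density supported in the unit ball, and put $\psi_s=s^{-m}\psi(\cdot/s)$. For a large constant $C_3$, define $K^\pm=\mathbf 1_{B(0,1\pm C_3\theta)}*\psi_\theta$ and
$$G^\pm(x,y)=\varepsilon^{-m-2}\sum_a\phi_a(x)K^\pm(\Psi_ax-\Psi_ay)(u(x)-u(y))^2,$$
where each term is zero outside its chart. Then $I_\rho(\nu)$ lies between the two integrals $\iint G^\pm\,d\nu\,d\nu$.

Put $G_0(x,y)=\varepsilon^{-m-2}\mathbf 1\{d_{\mathcal M}(x,y)<\varepsilon\}(u(x)-u(y))^2$. We have
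$$|G^\pm-G_0|\le C\varepsilon^{-m}\mathbf 1\{|d_{\mathcal M}(x,y)-\varepsilon|\le C\theta\varepsilon\}.$$
The integral of the right side against $\mu$, in either variable, is $O(\theta)$. With $f=\nu-\mu$ and $H(x)=\int G_0(x,y)\,d\mu(y)$, it follows that
$$\iint G^\pm\,d\nu\,d\nu=I_1(\mu)+2\int H\,df+\iint G^\pm\,df\,df+O(\theta).$$

**The linear term.** In a smooth local orthonormal frame,
$$H(x)=\int_{|v|<1}\Big(\frac{u(\exp_x\varepsilon v)-u(x)}{\varepsilon}\Big)^2p(\exp_x\varepsilon v)J_x(\varepsilon v)\,dv .$$
The quotient is an average of first derivatives of $u$ along a geodesic. It is therefore bounded and Lipschitz in $x$, uniformly in $\varepsilon$. So $H$ is uniformly Lipschitz, and $|\int H\,df|\le Ct\varepsilon\le C\theta$.

**The quadratic term.** Let $f_a$ be $\varepsilon^{-m}$ times the image under $\Psi_a$ of the restriction of $f$ to the chart. Expand the square in $G^\pm$ in terms of $(u-u(q_a))/\varepsilon$, and insert in the second variable a smooth cutoff equal to one on $B(0,2)$. The $a$-th term of $\iint G^\pm\,df\,df$ becomes $\varepsilon^m$ times a sum of three integrals
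$$\iint K^\pm(x-y)g_1(x)g_2(y)\,df_a(x)\,df_a(y).\tag{A.1}$$
Here $g_1,g_2$ are uniformly bounded, uniformly Lipschitz and supported in $B(0,3)$. There are $O(\varepsilon^{-m})$ indices $a$, so it suffices to bound (A.1) by $Ct^\gamma$.

Let $g$ be $g_1$ or $g_2$, and let $N\ge1$. The function $g\,\psi_{1/N}(x-\cdot)$ is bounded by $CN^m$, has Lipschitz constant $CN^{m+1}$, and is supported in $B(x,1/N)$. In the chart, $S$ moves points by at most $2t$. Hence
$$|\psi_{1/N}*(gf_a)|\le C\min\{1,Nt\}(1+Nt)^m.$$
This convolution is supported in $B(0,4)$ and has $L^1$ norm $O(1)$. Its squared $L^2$ norm is therefore at most $C(Nt)^2$ if $Nt\le1$, and at most $C(Nt)^m$ if $Nt\ge1$. Since $\hat\psi\ge\cos1$ on the unit ball and $\gamma\le2$, Plancherel's theorem gives
$$\int_{|\omega|\le N}|\widehat{gf_a}(\omega)|^2\,d\omega\le C\big((Nt)^\gamma+(Nt)^m\big).$$

The classical decay of the Fourier transform of a ball, together with the rapid decay of $\hat\psi$, gives
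$$|\widehat{K^\pm}(\omega)|\le C(1+|\omega|)^{-(m+1)/2}(1+\theta|\omega|)^{-m}.$$
Write (A.1) as a Fourier integral and apply the Cauchy–Schwarz inequality on the unit ball and on dyadic shells. Its absolute value is at most
$$C\sum_{N=1,2,4,\dots}N^{-(m+1)/2}(1+\theta N)^{-m}\big((Nt)^\gamma+(Nt)^m\big)\le C\big(t^\gamma+t^m\theta^{-(m-1)/2}\big).$$
Here we used $\gamma<(m+1)/2<m$, which holds for $m\ge2$. Finally, $\theta\ge t^\gamma$ and $m-\gamma(m-1)/2=\gamma$. The last expression is therefore at most $Ct^\gamma$. ∎
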